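# Slow Motion and the Barrier of Two

Claude

*Autonomous unpublished manuscript*

### Release Dates and Parallel Machines under Restricted Precedence Constraints

**Abstract.** Total weighted completion time on one machine with precedence constraints can be approximated within 2, and within less than 2 on many special classes of orders. We ask how much of this survives release dates and parallel machines. We treat one machine without preemption, and a fixed number $m$ of identical machines with preemption or with unit jobs.

For *every* class of orders closed under taking suborders, a guarantee below 2 for one machine without release dates implies an explicit guarantee below 2, independent of $m$, in all these models. We also give approximation schemes in these models for two-dimensional orders, interval orders and further classes.

For one machine, and for $m$ machines with preemption, this leads to a classification of all classes defined by one forbidden suborder. Its lower bounds assume the Small Set Expansion Hypothesis and the Bansal–Khot hypothesis. The algorithms are polynomial for $m\le3$. For larger $m$ they are polynomial apart from a makespan subroutine, which can be run in quasi-polynomial time.

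## 1 Introduction

Schulz and Skutella [SS97] round a time-indexed LP by replaying its solution in slow motion. They obtain the guarantee $2+\varepsilon$ for $1|prec|\sum w_jC_j$, which we call the *basic problem*, and $e+\varepsilon$ once release dates are present. They also point to the role of this problem in scheduling several machines. We study whether release dates and additional machines create any difficulty that the precedence constraints do not already contain.

Each job $j\in J$ has a positive integral processing time $p_j$, an integral release date $r_j\ge0$ and a weight $w_j\ge0$. The jobs are partially ordered by $\prec$. With $m$ fixed, we consider

- (S): $1|r_j,prec|\sum w_jC_j$, for which we put $m=1$;
- (P): $Pm|r_j,prec,pmtn|\sum w_jC_j$, with migration allowed;
- (U): $Pm|r_j,prec,p_j=1|\sum w_jC_j$.

An algorithm is *efficient* if it takes polynomial time apart from calls to an approximation scheme for $Pm|prec,p_j=1|C_{\max}$. No such calls occur for (S). They take polynomial time for $m\le3$ [CG72, OAI26], and time $n^{O(\log^3\log n)}$ for every fixed $m$ and accuracy [Li21].

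For (S), the guarantee was lowered to $2.542$ by Skutella [Sku16] and to $2+\varepsilon$ by Sitters and Yang [SY18]. Hall et al. [HSSW97] obtain 3 for (P), and Li [Li20] obtains $1+\sqrt2$ for unit jobs, both on any number of machines. Bansal and Khot [BK09] show, under a variant of the Unique Games Conjecture, that 2 cannot be beaten even for the basic problem.

Better guarantees therefore require special orders. The basic problem is polynomial on series-parallel orders [Law78] and on two-dimensional orders [CS05, AM09]. It has a scheme on interval orders [Sit14], and the guarantee $2-2/f$ given a realizer of fractional dimension $f$ [AMMS11]. These results concern one machine without release dates. We know of no published guarantee below 2 for (S) on any of these classes.

Suborders are always induced, and a class is *hereditary* if it is closed under taking them. Our first result is a transfer theorem. On any hereditary class, a guarantee $\rho<2$ for the basic problem yields efficient algorithms with guarantees below 2 for (S), (P) and (U). For example, the guarantee $4/3$ for three-dimensional orders with a given realizer becomes $1.952$ for (S) and $1.854$ for (P) and (U).

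Our second result gives efficient approximation schemes for all three problems. Let $\mathsf V$ consist of one element below two incomparable ones, and let $\mathsf W$ be the fence $x\succ u\prec z\succ u'\prec x'$. Call a finite order *simple* if, for some $k$, it or its dual is a suborder of one of the following:

- $k\mathsf V$, the disjoint union of $k$ copies of $\mathsf V$;
- $\mathsf W+k$, the fence together with $k$ isolated elements.

The schemes apply to two-dimensional orders, and to $H$-free orders for every simple $H$. The latter include in- and out-forests, series-parallel orders, interval orders and orders of bounded width.

Third, we classify (S) and (P) on $H$-free orders for every finite $H$. Call $H$ *acyclic* if its comparability graph is a forest. Under the hypotheses named above, a scheme exists exactly when $H$ is simple, and 2 can be beaten exactly when $H$ is acyclic. The improvement over 2 for acyclic $H$ comes from a compactness argument and is not explicit. We do not treat $m$ as part of the input, or nonpreemptive jobs of arbitrary length on several machines.

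Section 2 reduces the three problems to one assignment problem. Section 3 proves the transfer theorem, and Sect. 4 gives the schemes. Acyclic $H$ is treated in Sect. 5, and the lower bounds follow in Sect. 6.

## 2 From Schedules to Levels

The *work* of job $j$ is $p_j/m$. A function $f$ on jobs is *isotone* if $j\prec k$ implies $f(j)\le f(k)$. We may assume that the release dates are isotone. Let $q_j$ be the maximum of $r_{j_1}+p_{j_1}+\dots+p_{j_s}$ over all chains $j_1\prec\dots\prec j_s=j$. Every schedule has $C_j\ge q_j$.

A rescaled instance is *bounded* if its total weight is 1 and it has a schedule of makespan at most 1. By deleting the periods after time 1 in which all machines are idle, we may assume that every schedule for it ends by time $m+1$. The following decomposition is that of [Sit14, SY18].

**Lemma 1.** *Suppose that, for every $\eta>0$, bounded instances from a hereditary class can be scheduled efficiently at cost at most $\rho\,\mathrm{OPT}+\eta$. Then the class has an efficient $(\rho+\varepsilon)$-approximation for every $\varepsilon>0$.*

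*Proof.* Compute a 3-approximate schedule $\bar C$ [Sch96, HSSW97]. For an integer $z$ and $u\in\{0,\dots,z-1\}$, put $\tau_h=2^{hz+u}$. Place $j$ in group $h(j)$, where $\tau_{h(j)}\le\bar C_j<\tau_{h(j)+1}$. By averaging, some $u$ satisfies $\sum w_j\tau_{h(j)}\le\frac2z\sum w_j\bar C_j$.

Group $h$ is bounded in units of $\tau_{h+1}$. Schedule the groups separately and concatenate the results. This delays group $h$ by at most $2(m+1)\tau_h$. The optima of the groups sum to at most $\mathrm{OPT}$, so the cost is at most
$$\bigl(\rho+3\cdot2^z\eta+12(m+1)/z\bigr)\mathrm{OPT}.$$
Choose $z$ large and then $\eta$ small. □

**Lemma 2.** *Let $a_j\le d_j$ be isotone positive integers, and let every job with $a_j<d_j$ have work at most $\sigma$. Let $c_1,c_2,\ldots>0$. Suppose that, for all $g\le i$, the jobs with $a_j\ge g$ and $d_j\le i$ have total work at most $c_g+\dots+c_i$. Then one can place the jobs isotonely on positions in $[a_j,d_j]$ so that position $i$ receives work at most $c_i+\sigma$.*

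*Proof.* List the jobs by $d_j$, breaking ties by a linear extension. At position $i=1,2,\dots$, scan the unplaced jobs with $a_j\le i$. Take all those with $d_j=i$, and continue while the load is below $c_i$. The result is isotone.

If position $i$ takes a job with $d_j>i$, its load is at most $c_i+\sigma$. Otherwise, choose $g$ minimal such that each of $g,\dots,i-1$ is filled to capacity and holds only jobs with $d_j\le i$. Position $g-1$, if it exists, left no available job with $d_j\le i$ behind. So all jobs on $g,\dots,i$ have $a_j\ge g$, and the hypothesis bounds the load of $i$ by $c_i$. □

A *frame* consists of times $0=t_0<\dots<t_K\le m+2$ and *windows* $[a_j,b_j]\subseteq\{1,\dots,K\}$ with isotone endpoints. We call $1,\dots,K$ the *levels*. An *assignment* is an isotone function $\ell$ with $\ell(j)\in[a_j,b_j]$. Its cost is $\sum w_jt_{\ell(j)}$.

Job $j$ is *open* if $a_j<b_j$. Two windows *overlap* if they share at least two levels. The *active graph* on the open jobs joins comparable jobs with overlapping windows. Thus $j\prec k$ is active exactly when $a_k<b_j$. All other precedence constraints are enforced by the windows.

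Let $\mu_j$ be the work of $j$ plus its weight. The frame is *$\sigma$-sparse* if every closed neighborhood in the active graph has $\mu$-measure at most $\sigma$.

**Lemma 3.** *For every $0<\eta\le1/(m+2)$ there are constants $K_0,\xi,\sigma_0>0$ with the following property. Fix $\sigma\le\sigma_0$, and let a bounded instance of (S), (P) or (U) be given. In polynomial time we can either solve it or list $\sigma$-sparse frames with at most $K_0$ levels. For (P), the jobs are first cut into chains. One of the frames satisfies:*

*a) $t_{a_j}\ge q_j$ for all $j$.*

*b) Some assignment of cost at most $\mathrm{OPT}+\eta$ puts work at most $t_i-t_{i-1}$ on each level $i$.*

*c) Let $1\le\beta\le1/\eta$, and let $\ell$ be an assignment with*
$$\sum_{j:\ a_j\ge g,\ \ell(j)\le i}\frac{p_j}m\ \le\ \beta(t_i-t_{g-1})+\xi\qquad\text{for all }g\le i.\tag{1}$$
*Then a schedule with $C_j\le\beta t_{\ell(j)}+\eta$ for all $j$ can be found efficiently.*

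*Proof.* **Levels for (S).** Put $\eta'=\eta/3$, and delay an optimal schedule by $\eta'$. Consider the multiples of $\eta'$ up to the first one that is not before the end of the schedule. If such a point lies strictly inside a job, take the start and end of that job as breakpoints. Otherwise take the point itself.

Each interval between consecutive breakpoints is a single job or has length at most $\eta'$. The interval containing $j$ therefore starts no earlier than $r_j$, and it ends at most $2\eta'$ after the optimal $C_j$. There are $K=O(1/\eta)$ intervals. Round their lengths up to multiples of $\eta'/K$. This gives an assignment $\ell^*$ as in b), and we can enumerate the possible times $t_i$.

**Levels for (P) and (U).** Let $Q$ be an integer and a sufficiently large multiple of $m/\eta^2$. Put $\xi=Q^{-2Q-2}/6$ and $\sigma_0=\xi/m$. We first arrange that all jobs have a common length $\gamma\le\xi$ that divides the release dates. If this fails for (U), there are at most $m/\xi$ jobs and we enumerate all schedules.

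For (P), round $p_j$ and $r_j$ up to multiples of $\gamma$. Replace each job by a chain of pieces of length $\gamma$, with its weight on the last piece. By McNaughton's wrap-around rule, applied between consecutive release and completion times, some optimal schedule consists of $O(|J|^2)$ periods with a constant set of running jobs. Rounding their lengths up to multiples of $\gamma$ gives a schedule for the pieces. For an inverse-polynomial $\gamma$, it delays each job by at most $\eta/2$.

Choose a multiple $\Delta$ of $\gamma$ between $Q^{-2Q-1}/2$ and $Q^{-2Q-1}$, and put $t_i=i\Delta$. The schedule just described, or an optimal one for (U), gives $\ell^*$ as in b).

**Windows.** We use the container argument of Kleitman and Winston [KW82]. Note that $\mu(J)\le3$. For each $i<K$, we partially guess the ideal $I_i=\{j:\ell^*(j)\le i\}$.

Suppose an undecided job $j$ and its undecided predecessors have measure greater than $\sigma/(2K)$. Branch on whether $j\in I_i$. A positive answer decides all its predecessors, and a negative answer decides all its successors. Branch symmetrically if $j$ and its undecided successors have measure greater than $\sigma/(2K)$.

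One of the two answers always decides measure greater than $\sigma/(2K)$, and this can happen at most $6K/\sigma$ times. Hence there are polynomially many outcomes.

Combine outcomes for all $i$, and let the window of $j$ consist of the levels consistent with them. The endpoints are isotone. Both jobs of an active pair $j\prec k$ are undecided for $i=a_k$, so the frame is $\sigma$-sparse.

Finally, raise $a_j$ until a) holds and, for (S), until $t_{a_j-1}\ge r_j$. This preserves isotonicity and sparsity. For the correct guesses, $\ell^*$ remains an assignment.

**Schedules for (S).** Apply Lemma 2 with $d_j=\ell(j)$ and $c_i=\beta(t_i-t_{i-1})+\xi$. Give position $i$ a period of length $c_i+\sigma$, and process its jobs in topological order. This period starts no earlier than $t_{i-1}$, so release dates are respected. Moreover $C_j\le\beta t_{\ell(j)}+K(\xi+\sigma)$. Take $\xi=\sigma_0=\eta/(2K_0)$.

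**Schedules for (P) and (U).** We separate jobs by window length, following Levey and Rothvoss [LR16]; see also [DW22]. For some $s\in\{0,\dots,Q-1\}$, the jobs with $Q^{2s}\le b_j-a_j<Q^{2s+2}$ have work at most $2/Q$. Group the levels into *cells* of $Q^{2s+1}$ consecutive levels. For some offset, the jobs with $b_j-a_j<Q^{2s}$ whose window meets two cells also have work at most $2/Q$.

Call the jobs of these two kinds *exceptional*. Every other job is *short*, with its window inside one cell, or *long*, with $b_j-a_j\ge Q^{2s+2}$.

Let $\Gamma=Q^{2s+1}\Delta\le Q^{-2}$, and let $e(i)$ be the number of the cell containing level $i$. Then $t_i\le e(i)\Gamma\le t_i+2\Gamma$. Restrict each short job to its own cell, and each long job to the cells from
$$e(a_j)+1\quad\text{to}\quad\min\{e(\ell(j))+Q,\ e(b_j)-1\}.$$
These endpoints are isotone on the nonexceptional jobs, and the range of a long job has at least $Q-1$ cells. A long job cannot share a cell with a comparable short job.

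A job restricted to cells within $[g,i]$ has $e(a_j)\ge g-1$ and $e(\ell(j))\le i+1$. The two additional cells matter only if $[g,i]$ contains the range of a long job. By (1), Lemma 2 therefore applies with capacity $\beta\Gamma(1+3/Q)+\xi$ per cell and additive error $\gamma$.

The short jobs of a cell fit into time $\Gamma$, as the schedule defining $\ell^*$ shows. The makespan scheme schedules them within $(1+1/Q)\Gamma$. Fill the free places greedily with the cell's long jobs, appending slots if necessary.

Comparable long jobs in one cell are adjacent in the active graph. Their chains thus have length at most $m\sigma$. While long jobs remain, every slot that is not full shortens their longest chain by $\gamma$. Since $\xi+\gamma+m\sigma\le\Gamma/Q$, the cell takes time at most $\Gamma'=\beta\Gamma(1+4/Q)$.

Pad each cell to length at least $\Gamma$, and run the cells consecutively from time $\Gamma$. Cell $e(a_j)$ starts no earlier than $t_{a_j}\ge r_j$, so release dates are respected.

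Finally, insert the exceptional jobs in topological order, each in a new slot. Put $j$ directly after its last predecessor or at the start of cell $e(a_j)$, whichever is later. This place precedes all successors already scheduled. By induction, it lies in a cell numbered at most $e(\ell(j))+Q$. Hence every job satisfies
$$C_j\le\Gamma+(e(\ell(j))+Q)\Gamma'+4m/Q\le\beta t_{\ell(j)}+O(\beta m/Q).$$
The choice of $Q$ gives c). □

Our algorithms try all listed frames and keep the best feasible schedule. We analyze only the frame provided by Lemma 3.

## 3 Slow Motion with a Late Start

Let $y_{ji}\ge0$ be the fraction of job $j$ on level $i$, with $y_{ji}=0$ outside its window. Consider

$$
(LP)\qquad
\begin{aligned}
\text{minimize}\quad&\sum_{j,i}w_jt_iy_{ji}\\
\text{subject to}\quad&\sum_iy_{ji}=1&&\text{for all }j,\\
&\sum_j\frac{p_j}m\,y_{ji}\le t_i-t_{i-1}&&\text{for all }i,\\
&\sum_{h\le i}y_{jh}\ge\sum_{h\le i}y_{kh}&&\text{for all }j\prec k\text{ and all }i.
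\end{aligned}
$$

The last constraints are the soft precedence constraints of [SS97]. By Lemma 3 b), the optimum is at most $\mathrm{OPT}+\eta$.

For $\alpha\in(0,1]$, let $\ell_\alpha(j)$ be the first level by which an $\alpha$-fraction of $j$ is done. This is an assignment. Its cost $\phi(\alpha)$ is a step function whose integral is the LP value.

> **Algorithm TRANSFER**
> **Input:** A bounded instance, and a $\rho$-approximation for the basic problem.
> **Output:** A feasible schedule.
> 1) Solve $(LP)$, and choose $\alpha\in[\eta,1]$ minimizing $\phi(\alpha)/\alpha$. Apply Lemma 3 c) to $\ell_\alpha$ with $\beta=1/\alpha$.
> 2) Run the $\rho$-approximation on the original jobs, with lengths $p_j/m$ and no release dates. Use its order for list scheduling as in Lemma 4.
> 3) Return the better schedule.

Put $\bar q=\sum w_jq_j$. Step 2 is good when $\bar q$ is small, and Step 1 is good when it is large. Let $\lambda=2$ for (S), and $\lambda=1$ for (P) and (U).

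**Lemma 4.** *Let $\mathrm{OPT}_0$ be the optimum of the basic problem with lengths $p_j/m$. Then $\mathrm{OPT}_0\le\mathrm{OPT}$. A solution of it with completion times $C'_j$ can be converted into a feasible schedule with $C_j\le C'_j+\lambda q_j$.*

*Proof.* Ordering the jobs by their completion times in any feasible schedule gives a solution of the basic problem that costs no more.

For (P) and (U), always run the first $m$ available jobs of the list, as in [HSSW97]. Trace back from $j$ through last-finishing predecessors, until a job is reached that became available at its release date. From then until $C_j$, either a job of this chain runs, or all machines process jobs listed before $j$. Thus $C_j\le q_j+C'_j$.

For (S), treat $q_k$ as the release date of job $k$, a delay in the spirit of [HV96]. Whenever the machine is free, start the first released job of the list that has not yet run. Since $q$ is isotone, this is feasible. A job started at time $s$ has length at most $s$, so any job running at time $q_j$ ends by $2q_j$. From then until $C_j$, the machine processes only $j$ and jobs listed before it. □

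**Theorem 5.** *Suppose the basic problem has a polynomial-time $\rho$-approximation, $\rho\le2$, on a hereditary class. Then (S), (P) and (U) have efficient $(\rho'+\varepsilon)$-approximations on this class for every $\varepsilon>0$, where*
$$\rho'=1+\frac{\rho-1+\lambda\sqrt{1+\lambda^2-(\rho-1)^2}}{1+\lambda^2}.$$
*In particular, $\rho<2$ implies $\rho'<2$.*

*Proof.* A job with $a_j\ge g$ and $\ell_\alpha(j)\le i$ has at least an $\alpha$-fraction on levels $g,\dots,i$. Hence (1) holds with $\beta=1/\alpha$. Step 1 therefore costs at most $A+\eta$, where $A$ is the minimum found there.

Lemma 3 a) gives $\phi\ge\bar q$, so $\bar q\le A\le m+2$. Also $\phi(\alpha)\ge\alpha A$ for $\alpha\ge\eta$. With $Z=\mathrm{OPT}+2\eta$, it follows that
$$Z\ \ge\ \int_0^1\phi(\alpha)\,d\alpha+\eta^2A\ \ge\ \int_0^1\max\{\bar q,\alpha A\}\,d\alpha\ =\ \frac{A^2+\bar q^{\,2}}{2A}.$$
A similar integral underlies the bound $1+\sqrt2$ of [Li20].

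Writing $x=\bar q/Z\in[0,1]$, we obtain $A\le(1+\sqrt{1-x^2})Z$. By Lemma 4, Step 2 costs at most $(\rho+\lambda x)Z$. The first factor decreases in $x$, the second increases, and they meet at the value $\rho'$. If $\rho<2$, they meet at some $x>0$, so $\rho'<2$. Now apply Lemma 1. □

With $\rho=2$, the theorem gives $2+\varepsilon$ for arbitrary orders in all three models. For (S) this is the result of [SY18].

## 4 Independent α-Points

Slow motion is needed because a common $\alpha$ can overload a level. Different components of the active graph may, however, use different values of $\alpha$. We show that for simple $H$ the components can be made small.

**Lemma 6.** *For every simple $H$ and every $K$ there is a number $L$ such that, in every frame with at most $K$ levels on an $H$-free order, the active graph has no induced path on $L$ vertices.*

*Proof.* By duality, it suffices to find both $k\mathsf V$ and $\mathsf W+k$ in a sufficiently long induced path of the active graph. Nonconsecutive vertices of the path with overlapping windows are incomparable.

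*Finding $k\mathsf V$.* In a monotone stretch $v_1\prec v_2\prec\cdots$, we have $a_{v_{i+2}}\ge b_{v_i}>a_{v_i}$. Such stretches have at most $2K$ vertices. So there are many vertices $x$ below both their path neighbors $y,z$. The windows of $y$ and $z$ overlap, since $a_y,a_z<b_x\le b_y,b_z$. Thus $x,y,z$ form a $\mathsf V$.

Choose $k$ such triples that are pairwise disjoint and nonadjacent, and that have the same three windows. All these windows overlap pairwise. Hence the triples form $k\mathsf V$.

*Finding $\mathsf W+k$.* Suppose there is none. For a path vertex $z$, let $D(z)$ be its set of predecessors on the path. Consider a path edge $ux$ with $u\in D(z)$ and $x\notin D(z)$, where neither end is $z$ or a neighbor of $z$. By transitivity, $u\prec x$. Also $a_x<b_u\le a_z$, so $x$ and $z$ are incomparable.

If there were sufficiently many such edges, $k+2$ of them would be pairwise disjoint and nonadjacent, with the same pair of windows. No two of these edges would contain comparable jobs. Two of them and $z$ would form $\mathsf W$, and the upper ends of the others would be isolated. Consequently, $D(z)$ is a union of at most $c$ subpaths, where $c$ depends only on $k$ and $K$.

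We bound the length of the path by induction on its largest upper window endpoint $b$. For $b=1$ there are no open jobs. After deleting its two ends, a subpath within $D(z)$ has upper endpoints at most $a_z<b$. By induction, $|D(z)|$ is bounded by a constant $s$.

The comparability graph on the path is then $s$-degenerate and has no subgraph $K_{2s+1,2s+1}$. By Galvin, Rival and Sands [GRS82], a graph without this subgraph and with a sufficiently long path has an induced path on $2k+7$ vertices. Such a path is a fence and contains $\mathsf W+k$. This bounds the length. □

**Lemma 7.** *Fix $L$ and $\zeta>0$, and let $\sigma$ be sufficiently small. Suppose the active graph of a $\sigma$-sparse frame has no induced path on $L$ vertices. Then in polynomial time one can delete open jobs of measure at most $\zeta$ so that every remaining component has measure at most $\zeta$.*

*Proof.* We use the path argument of Gyárfás [Gya87]. Let $D_0$ be a component, and choose $v_1\in D_0$. Suppose that deleting the closed neighborhood of $v_i$ from $D_{i-1}$ leaves a component $D_i$ of measure greater than $\mu(D_0)/2$. Since $D_{i-1}$ is connected, it contains a neighbor $v_{i+1}$ of $v_i$ that is adjacent to $D_i$.

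The path $v_1,v_2,\dots$ is induced, so the process stops within $L$ steps. Deleting the closed neighborhoods of its vertices costs at most $L\sigma$, and leaves components of at most half the measure of $D_0$. Repeat for all components of measure greater than $\zeta$. The number of repetitions depends only on $\zeta$. □

**Theorem 8.** *Problems (S), (P) and (U) have efficient $(1+\varepsilon)$-approximations, for every $\varepsilon>0$, on*

*a) $H$-free orders, for each fixed simple $H$;*

*b) orders of dimension at most two.*

*Proof.* By Lemmas 1 and 3, it suffices to find an assignment of cost at most $\mathrm{OPT}+2\eta$ that satisfies (1) with $\beta=1$.

a) We may assume that $H$ is $k\mathsf V$, $\mathsf W+k$ or one of their duals. In these orders, some third element distinguishes any two comparable elements. Cutting jobs into chains therefore creates no copy of $H$.

Solve $(LP)$ and apply Lemmas 6 and 7. For each component $D$, choose its own uniform $\alpha\in(0,1]$ and use $\ell_\alpha$ on $D$. Jobs that are not open have only one level. The result is isotone on the jobs that were not deleted.

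The contribution of $D$ to the $K$ loads and to the cost is a vector of norm $O(\mu(D))$. Its expectation is the contribution of $D$ in the LP. The expected squared deviation of the sum is thus $O(\sum_D\mu(D)^2)=O(\zeta)$. Conditional expectations achieve this bound deterministically.

Put each deleted job $j$ on the maximum of $a_j$ and the levels of its undeleted predecessors. This gives an assignment, and it adds $O(\zeta)$ to the loads and the cost. A sufficiently small $\zeta$ completes the proof.

b) We extend the dynamic program of Kolliopoulos and Steiner [KS07] to $K$ levels. Cutting jobs into chains keeps the dimension at most two, and a realizer $L_1,L_2$ can be computed in polynomial time. Round each job's work down to a multiple of $\xi/|J|$.

Process the jobs in the order $L_1$. For each level, a state records its rounded load and the first $L_2$-position of a job on it. The next job may use level $i$ of its window exactly when no job on a higher level precedes it in $L_2$. Keep the least cost for every state whose rounded loads respect the capacities. There are polynomially many states, the assignment of Lemma 3 b) is admissible, and the total rounding error is at most $\xi$. □

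## 5 Orders that Exclude a Forest

Scott, Seymour and Spirkl [SSS23], following their work with Chudnovsky [CSSS20], proved the existence of the two sets in the next theorem. We need to find them, so we give a proof that provides an algorithm. The idea of shrinking blocks until their behavior stabilizes comes from those papers.

**Theorem 9.** *For every tree $T$ there are $\varepsilon>0$ and a polynomial-time algorithm for the following task. The input is a bipartite graph with two sides of size $n$, maximum degree at most $\varepsilon n$, and no induced $T$. The output is a pair of sets of size at least $\varepsilon n$, on opposite sides, with no edge between them.*

Suppose the theorem fails for $T$. Enumerate all polynomial-time algorithms that map a graph to a list of vertex sets. For every $s$ there is then a $T$-free graph $G_s$, with sides of size $n=n_s$ and maximum degree at most $n/s$, on which the first $s$ algorithms fail jointly. That is, any two listed sets of size at least $n/s$ on opposite sides are joined by an edge.

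Fix a nonprincipal ultrafilter on the indices $s$. All limits and assertions below refer to it, and constants do not depend on $s$.

A *set* now means a sequence $(X_s)$ such that one fixed algorithm lists $X_s$ on every $G_s$. It is *positive* if $\lim|X_s|/n>0$, and *null* otherwise. "Almost every" allows a null set of exceptions. Applying a polynomial-time procedure to finitely many sets produces sets again. The procedure may choose among polynomially many alternatives, since an algorithm can list all outcomes.

Write $d_Y(x)$ for the number of neighbors of $x$ in $Y$. All degrees are $o(n)$, and positive sets on opposite sides are joined by an edge. Therefore:

> (E) If $Y$ is positive, then $d_Y(x)\ge1$ for almost every $x$ on the other side.

Let $X$ be positive, and let $Y,Z$ be disjoint positive sets on the other side. Say that $Y$ *dominates $Z$ on $X$* if, for every positive $Y'\subseteq Y$, almost every $x\in X$ has $d_Z(x)\le d_{Y'}(x)$. This passes to positive subsets. Splitting $Y'$ into many positive parts shows that, for every constant $\theta>0$,
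$$d_Z(x)\le\theta\,d_{Y'}(x)\quad\text{for almost every }x\in X.\tag{2}$$

A *pair* consists of two positive sets on opposite sides.

**Lemma 10.** *If there is no domination within a pair, in either direction, then the pair contains every tree as an induced subgraph.*

*Proof.* Give each tree vertex $f$ a positive block $Y_f$ on the appropriate side, with all blocks disjoint. We show by induction that there is an induced copy with each $f$ in $Y_f$. Let $f$ be a leaf with neighbor $g$.

Process the vertices $x\in Y_f$ in turn. Let $S_x$ consist of the neighbors of $x$ in $Y_g$ whose current load is below a constant $\kappa$. If $S_x\neq\emptyset$, spread one unit of load evenly over it. At most $n/\kappa$ vertices reach load $\kappa$. For large $\kappa$, the remaining vertices of $Y_g$ form a positive set $Z$. All loads are at most $\kappa+1$, and $|S_x|\ge d_Z(x)$.

By (E), the set $X=\{x\in Y_f:d_Z(x)\ge1\}$ is positive. Consider in turn each other block $Y_h$ on the side of $g$. It does not dominate $Z$ on $X$. We can therefore shrink $Y_h$ and $X$ to positive sets with $d_{Y_h}(x)<d_Z(x)\le|S_x|$ throughout $X$.

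Start with $C=\emptyset$. While $|C|<\theta n$, select an $x\in X$ with $|S_x\setminus C|\ge|S_x|/2$, and add $S_x$ to $C$. For small $\theta$ such an $x$ exists, since otherwise
$$|X|/2\le\sum_{x\in X}|S_x\cap C|/|S_x|\le(\kappa+1)|C|.$$
The selected vertices have at most $2|C|\le2\theta n+o(n)$ neighbors in each $Y_h$. For small $\theta$, deleting these neighbors leaves positive blocks.

Replace $Y_g$ by $C$, and embed the tree without $f$. A selected vertex adjacent to the image of $g$ completes the copy. □

The other case needs a sampling step.

**Lemma 11.** *Let $Y$ be a set, let $U,P_1,\dots,P_r$ be positive sets, and let $1\le D\le n$. Let "serves" and "hits" be polynomial-time relations from $Y$ to vertices. Suppose that each $u\in U$ is served by $g(u)\ge D$ members of $Y$. Suppose also that each member hits $o(n)$ vertices, and that there are $O(nD)$ hits on the sets $P_i$.*

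*Then there are a set $X\subseteq Y$ of size $O(n/D)$ and a constant $c>0$ such that:*

- *each vertex $u$ of a positive subset of $U$ has at least $c\,g(u)/D$ servers in $X$;*
- *each $P_i$ has a positive subset that $X$ does not hit.*

*Proof.* Sample the members pairwise independently, with a common probability $\pi\in[\theta/(2D),\theta/D]$. A sample space of polynomial size suffices.

The number of hits on $P_i$ has mean $\theta\cdot O(n)$ and variance $o(n^2)$. For a small constant $\theta$, half of every $P_i$ is missed with probability $1-o(1)$.

By the Paley–Zygmund inequality, each $u$ has at least $\pi g(u)/2$ sampled servers with probability at least $\theta/12$. So with probability at least $\theta/24$, a fraction $\theta/24$ of $U$ succeeds. By Markov's inequality, $|X|>48n/D$ has probability at most $\theta/48$. Some sample therefore has all the required properties. □

**Lemma 12.** *If every pair contains a domination, then every tree occurs as an induced subgraph.*

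*Proof.* Either every pair contains a domination with $X$ on the left, or there is a pair all of whose subpairs contain one with $X$ on the right. By symmetry, we work within a pair where $X$ can always be taken on the left.

Find $Y$ dominating $Z$ on $X$, and repeat within $(X,Z)$. This gives a positive left set $A$ and any constant number of disjoint positive right blocks $B_1,B_2,\dots$, each dominating all later ones on $A$. Split $A$ into positive blocks $A_1,\dots,A_k$. A *refinement* replaces each block by a positive subset.

**Ordering the left blocks.** Fix $j$, and scan the left blocks together by decreasing $d_{B_j}$. When an untreated block has contributed a fraction $1/(2k)$ of its vertices since the last cut, keep those vertices and make a cut. This gives a refinement in which the left blocks, in some order, are sorted by $d_{B_j}$.

After a suitable refinement, one fixed order is attainable within every further refinement. Otherwise we could exclude the $k!$ orders one after another. Do this for each $j$. Among $k\cdot k!$ right blocks, some $k$ have the same order. Keep these and renumber, so that the following holds.

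> (O) For each $j$, every refinement has a further refinement in which $d_{B_j}(x)\ge d_{B_j}(x')$ whenever $x\in A_i$, $x'\in A_{i'}$ and $i<i'$.

Write $A_{>i}$ and $B_{>j}$ for the unions of the later blocks. Let $T_h$ be the complete $d$-ary tree of depth $h$. We prove the following claims for $i,j\le k-(d+1)h$, by induction on $h$:

- Every refinement has an induced $T_h$ with its root in $A_i$ and its other vertices in $A_{>i}\cup B_{>j}$.
- The same holds with the root in $B_j$.

Both are trivial for $h=0$. Whenever one of them holds, a greedy maximal family of disjoint such copies has positive size. Otherwise, deleting its vertices would leave a refinement containing another copy.

**A new root in $B_j$.** Apply (O) to $j$, and fix the resulting set $Y=B_j$. By (E), we may assume that $D=\min_{A_{i+1}}d_Y$ is at least 1. On $A_{>i+1}$ we have $d_Y\le D$.

Apply Lemma 11 with adjacency as both relations. We get $X\subseteq Y$ of size $O(n/D)$, and a refinement with
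$$d_X\ge c\,d_Y/D\ \text{ on }A_{i+1},\qquad d_X=0\ \text{ on }A_{>i+1}.$$

Take a positive family $\mathcal F$ of disjoint copies of $T_h$, rooted in $A_{i+1}$ and otherwise in $A_{>i+1}\cup B_{>j}$. For $F\in\mathcal F$, let $m_F$ be the number of neighbors of its root in $X$. For $u\in X$, let $\mathcal F_u$ consist of the copies whose root is adjacent to $u$. The vertex $u$ has no other neighbor in these copies. So it suffices to find $d$ pairwise nonadjacent copies in one $\mathcal F_u$.

Let $n_F$ count $F$ itself and the other copies containing a neighbor of a left vertex of $F$. Fix a constant $\theta>0$. By (2) and (E), after dropping a null subfamily,
$$n_F\le\theta\,d_Y(\text{root of }F)\le\theta Dm_F/c.$$

Suppose that no $\mathcal F_u$ contains the desired copies. The Motzkin–Straus inequality [MS65] then gives
$$\Bigl(\sum_{F\in\mathcal F_u}\frac1{m_F}\Bigr)^2\le d\sum\frac1{m_Fm_{F'}},$$
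where the last sum runs over ordered pairs of equal or adjacent copies in $\mathcal F_u$. A pair $F,F'$ lies in at most $\min\{m_F,m_{F'}\}$ of the families $\mathcal F_u$. Summing over $u$ and using Cauchy–Schwarz yields
$$\frac{|\mathcal F|^2}{|X|}\le2d\sum_F\frac{n_F}{m_F}\le\frac{2d\theta}c\,nD.$$
The left side is $\Omega(nD)$, with a constant independent of $\theta$. This is a contradiction for small $\theta$.

**A new root in $A_i$.** We perform one round for each $t=j+1,\dots,j+d$. Round $t$ selects copies of $T_h$ rooted in $B_t$, and refines the blocks so that:

- each vertex of $A_i$ is adjacent to the root of a selected copy, and to no other vertex of that copy;
- no vertex of $A_{>i}\cup B_{>t}$ belongs to or is adjacent to a selected copy.

Later rounds take their copies from $A_{>i}\cup B_{>t}$. Hence, after $d$ rounds, any vertex of $A_i$ is the root of an induced $T_{h+1}$.

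To perform round $t$, apply (O) to $t+1$. Fix the resulting union $B^*=B_{>t}$, and put $D_0=\min_{A_i}d_{B_{t+1}}$. By (2), after deleting null sets,
$$d_{B^*}\ge D_0\ \text{ on }A_i,\qquad d_{B^*}\le2D_0\ \text{ on }A_{>i}.$$

Take a positive family of disjoint copies of $T_h$, rooted in $B_t$ and otherwise in $A_{>i}\cup B^*$. Shrink $B_t$ to their roots, and apply (O) to $t$. Fix the resulting set $Y=B_t$, and identify its members with their copies.

By (2) and (E), we may assume that $d_Y\ge\max\{1,2d_{B^*}\}$ on all current left blocks. Put $D=\min_{A_i}d_Y$. Then $D\ge2D_0$, and $d_Y\le D$ on $A_{>i}$.

A copy *serves* $u\in A_i$ if its root is the only neighbor of $u$ in it. The copies are disjoint, so $u$ has at least $d_Y(u)-d_{B^*}(u)\ge D/2$ servers.

A copy *hits* its own vertices and their neighbors. Each vertex of $A_{>i}$ is hit at most $1+d_Y+d_{B^*}=O(D)$ times. Each copy hits at most $|T_h|(2D_0+1)=O(D)$ vertices of $B^*$. Lemma 11, with $\lceil D/2\rceil$ in place of $D$, completes the round.

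Since $k$ and $d$ are arbitrary, every tree occurs. □

Lemmas 10 and 12 together contradict the choice of the graphs $G_s$. This proves Theorem 9.

To return to scheduling, we use two known facts about the basic problem.

- In polynomial time, the jobs can be partitioned into blocks that some optimal schedule processes consecutively, in a known order. Each block $B$, taken alone, has optimum at least $p(B)w(B)/2$ [Sid75, CM99, MQW03].
- The cost in excess of $\Phi=\sum_{j\preceq k}p_jw_k$ can be approximated within 2, by a reduction to vertex cover [CS05, AM09].

**Theorem 13.** *For every acyclic $H$ there is $\delta>0$ such that (S), (P) and (U) have efficient $(2-\delta)$-approximations on $H$-free orders.*

*Proof.* By Theorem 5 and the first fact, it suffices to treat the basic problem with $p(J)=w(J)=1$ and $\frac12\le\mathrm{OPT}\le1$. The order $H$ has height at most two. Choose a tree $T$ whose nonleaf vertices contain the comparability graph of $H$ as an induced subgraph, with the minimal elements on either prescribed side. Let $\varepsilon$ be given by Theorem 9.

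If $\Phi\ge\varepsilon/8$, the second fact gives cost at most $2\,\mathrm{OPT}-\Phi\le(2-\varepsilon/8)\mathrm{OPT}$.

Otherwise, put $N=4|J|$. Make $\lfloor Np_j\rfloor$ left copies and $\lfloor Nw_j\rfloor$ right copies of each job. Join left copies of $j$ to right copies of $k$ when $j\preceq k$. Each side has at least $3N/4$ vertices, of which at most $N/4$ have degree above $\varepsilon N/2$. Keep $N/2$ of the others on each side.

This graph has no induced $T$. To see this, consider two nonleaf vertices of a copy of $T$. If they lie on the same side and their jobs are equal or comparable, their neighborhoods are nested, which creates a 4-cycle. If they lie on opposite sides and the right job equals or precedes the left job, transitivity joins their neighborhoods completely, which again creates a 4-cycle. Hence the nonleaf vertices are distinct jobs whose only comparabilities are the tree edges. These jobs contain $H$, a contradiction.

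Theorem 9 now gives job sets $X,Y$ with $p(X),w(Y)\ge\varepsilon/2$, such that no job of $X$ equals or precedes a job of $Y$. Schedule $Y$ and its predecessors first. The cost is at most $1-\varepsilon^2/4\le(2-\varepsilon^2/2)\mathrm{OPT}$. □

## 6 Lower Bounds and the Classification

The instances in this section have no release dates. Zero processing times stand for negligible positive ones.

The first reduction combines the job splitting of Woeginger [Woe03] with the standard removal of short cycles from a random blow-up, as in [FV98].

**Lemma 14.** *Suppose $H$ is not acyclic. A polynomial-time $\rho$-approximation for (S) or (P) on $H$-free orders gives, for every $\rho''>\rho$, a randomized polynomial-time $\rho''$-approximation for the unrestricted basic problem.*

*Proof.* Fix a small $\varepsilon>0$, and let $N$ be polynomially large with $\varepsilon N$ integral. Replace each job $j$ by $N$ *work copies* of length $p_j/N$ and weight 0, and $N$ *weight copies* of length 0 and weight $w_j/N$. For $j\preceq k$, let each work copy of $j$ precede each weight copy of $k$ independently with probability $32/(\varepsilon^2N)$.

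By a Chernoff bound, with probability $1-o(1)$ the following holds for all $j\preceq k$: any $\varepsilon N$ work copies of $j$ and any $\varepsilon N$ weight copies of $k$ span more than $16N$ relations.

The expected number of cycles of length at most $|H|$ is bounded by a polynomial in $|J|$ that does not depend on $N$. With probability at least $3/4$, deleting at most $N$ relations destroys them all. The order is then $H$-free. By Lemma 4, its optimum on $m$ machines is at most $(1/m+1/N)\mathrm{OPT}$.

Convert a schedule of cost $Z$ into a one-machine schedule of cost at most $mZ$. Let $s_k$ be the time at which $\varepsilon N$ weight copies of $k$ are complete. Then $(1-\varepsilon)\sum w_ks_k\le mZ$. By time $s_k$, at least a $(1-\varepsilon)$-fraction of the work of each $j\preceq k$ is done.

Order the original jobs by the isotone key $\min_{k\succeq j}s_k$, breaking ties by a linear extension. Job $k$ then finishes by $s_k/(1-\varepsilon)$. The total cost is at most $mZ/(1-\varepsilon)^2$. □

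We use the Small Set Expansion Hypothesis in the following form, due to Raghavendra, Steurer and Tulsiani [RST12]; see [APW11, Sect. 2.4]. There is a constant $c_0>0$ such that, for every small $\varepsilon>0$ and every even $z$, it is NP-hard to distinguish the following cases for a regular graph on $n$ vertices.

- **Yes:** The vertices split into $z$ equal parts, with at most a $2\varepsilon$-fraction of the edges between parts.
- **No:** Every set of between $n/10$ and $9n/10$ vertices cuts at least a $c_0\sqrt\varepsilon$-fraction of the edges.

**Lemma 15.** *Suppose $H$ is not simple. Under the Small Set Expansion Hypothesis, (S) and (P) have no polynomial-time approximation scheme on $H$-free orders, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* We give two constructions for the basic problem. Both have bounded cost and a constant additive gap. Take $z\ge1/\varepsilon$.

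**First construction.** As in [Law78], each vertex is a job of length $1/n$ and weight 0. Each edge is a job of length 0 and weight $1/|E|$ that succeeds its two ends. Let $x(u)$ be the completion time of vertex $u$. By regularity, the best cost for a given vertex order is
$$\mathbb E_{uv}\max\{x(u),x(v)\}=\tfrac12+\tfrac12\,\mathbb E_{uv}|x(u)-x(v)|+o(1).$$
The last expectation can be made at most $3\varepsilon$ in the Yes case. It is always at least $0.8c_0\sqrt\varepsilon-o(1)$ in the No case.

Together with Lemma 14, this settles every $H$ that is not acyclic. No job here has three predecessors. Reversing the order and exchanging lengths with weights preserves the optimum, and gives instances in which no job has three successors. We may therefore assume that the comparability graph of $H$ is a disjoint union of paths.

**Second construction.** Let $\pi$ be the distribution on pairs $(u,v)$ that chooses a uniform loop or a uniform directed edge, each with probability $1/2$. Create three groups of jobs:

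- $J^-$ has a job $u^-$ with $(p,w)=(1/n,0)$ for each vertex, and a job $f^-$ with $(p,w)=(6,2)$.
- $J^+$ has a job $v^+$ with $(p,w)=(0,1/n)$ for each vertex, and a job $f^+$ with $(p,w)=(2,6)$.
- Each pair $e=(u,v)$ in the support of $\pi$ is a job with $p=w=\pi(e)$.

All of $J^-$ precedes all of $J^+$, and $u^-\prec e\prec v^+$.

This order is $H$-free. Indeed, take a suborder that is a union of paths. If it avoids $J^+$ or $J^-$, it lies in some $k\mathsf V$ or its dual. Otherwise, its elements in $J^-\cup J^+$ form a path on two or three vertices. Each pair job is comparable with at most one of them, since there is no triangle. The suborder then lies in some $\mathsf W+k$ or its dual. In all cases it is simple.

Let $S$ be the set of vertices $u$ with $u^-$ before $f^-$, and $S'$ the set of vertices $v$ with $v^+$ after $f^+$. Put $s=|S|/n$ and $s'=|S'|/n$. Let $nx(u)$ be the rank of $u^-$ among the vertex jobs of $J^-$. Let $ny(v)$ be the rank of $v^+$, counted from the end, among the vertex jobs of $J^+$.

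The cost that pair jobs cause one another is the same in every order. Relative to a position between $J^-$ and $J^+$, the best position of $e=(u,v)$ saves
$$\pi(e)\max\{1-x(u)+4\cdot\mathbf 1_S(u),\ 1-y(v)+4\cdot\mathbf 1_{S'}(v)\}.$$
The variable cost within $J^-$ and $J^+$ is $2(s+s')$.

Let $a=\Pr_\pi[u\notin S,v\notin S']$ and $b=\Pr_\pi[u\in S,v\in S']$, and put $c=a+b$. Then $s+s'=1-a+b$. Up to a fixed term, the total cost is $\Psi=2c+\mathbb E_\pi h$, where

- $h=x(u)$ if $u\in S$ and $v\notin S'$;
- $h=y(v)$ if $u\notin S$ and $v\in S'$;
- $h=\min\{x(u),y(v)\}$ otherwise.

Thus $\mathbb E_\pi h$ is within $c+o(1)$ of $(s^2+s'^2)/2$.

In the Yes case, let $S$ consist of half the parts and let $S'$ be its complement. Then $c\le\varepsilon$ and $\Psi\le\frac14+3\varepsilon+o(1)$.

In the No case, $s+s'\ge1-c$ gives
$$\Psi\ge\tfrac14+\tfrac c2+\tfrac14(s-s')^2-o(1).$$
Because of the loops, the triangle inequality shows that $c$ is at least half the fraction of edges cut by $S$. So $c\ge c_0\sqrt\varepsilon/2$ if $s\in[0.1,0.9]$. Otherwise, $|s-s'|\ge0.8-c$. In either case $\Psi\ge\frac14+\Omega(\sqrt\varepsilon)$, which gives the gap.

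**Parallel machines.** Split each of $f^-$ and $f^+$ into $n$ identical, incomparable jobs. The order stays $H$-free. The optimum changes only by a fixed term, since all copies can take the best position of any one of them. In all our instances we now have $\bar q=o(1)$. By Lemma 4, the gaps persist for (P). □

**Theorem 16.** *Let $H$ be a finite order and let $m$ be fixed. The following holds for each of (S) and (P) on $H$-free orders. The negative statements concern polynomial time and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*a) If $H$ is simple, there is an efficient $(1+\varepsilon)$-approximation for every $\varepsilon>0$.*

*b) If $H$ is acyclic but not simple, there is an efficient $(2-\delta)$-approximation for some $\delta>0$ depending only on $H$. Under the Small Set Expansion Hypothesis, there is no approximation scheme.*

*c) If $H$ is not acyclic, there is an efficient $(2+\varepsilon)$-approximation for every $\varepsilon>0$. Under the hypothesis of Bansal and Khot, no constant guarantee below 2 is possible.*

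*Proof.* Part a) is Theorem 8. Part b) combines Theorem 13 and Lemma 15. The algorithm in c) is Theorem 5 with $\rho=2$. Bansal and Khot [BK09] prove that, under their hypothesis, approximating the basic problem within any constant below 2 is NP-hard. Lemma 14 transfers this bound to $H$-free orders. □

## References

[AM09] C. Ambühl and M. Mastrolilli. Single machine precedence constrained scheduling is a vertex cover problem. *Algorithmica* 53, 2009.

[AMMS11] C. Ambühl, M. Mastrolilli, N. Mutsanas, and O. Svensson. On the approximability of single-machine scheduling with precedence constraints. *Math. Oper. Res.* 36, 2011.

[APW11] P. Austrin, T. Pitassi, and Y. Wu. Inapproximability of treewidth, one-shot pebbling, and related layout problems. arXiv:1109.4910.

[BK09] N. Bansal and S. Khot. Optimal long code test with one free bit. *FOCS*, 2009.

[CG72] E. G. Coffman and R. L. Graham. Optimal scheduling for two-processor systems. *Acta Informatica* 1, 1972.

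[CM99] C. Chekuri and R. Motwani. Precedence constrained scheduling to minimize sum of weighted completion times on a single machine. *Discrete Appl. Math.* 98, 1999.

[CS05] J. R. Correa and A. S. Schulz. Single-machine scheduling with precedence constraints. *Math. Oper. Res.* 30, 2005.

[CSSS20] M. Chudnovsky, A. Scott, P. Seymour, and S. Spirkl. Pure pairs. I. Trees and linear anticomplete pairs. *Adv. Math.* 375, 2020.

[DW22] S. Das and A. Wiese. A simpler QPTAS for scheduling jobs with precedence constraints. *ESA*, 2022.

[FV98] T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28, 1998.

[GRS82] F. Galvin, I. Rival, and B. Sands. A Ramsey-type theorem for traceable graphs. *J. Combin. Theory B* 33, 1982.

[Gya87] A. Gyárfás. Problems from the world surrounding perfect graphs. *Zastos. Mat.* 19, 1987.

[HSSW97] L. A. Hall, A. S. Schulz, D. B. Shmoys, and J. Wein. Scheduling to minimize average completion time: Off-line and on-line approximation algorithms. *Math. Oper. Res.* 22, 1997.

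[HV96] J. A. Hoogeveen and A. P. A. Vestjens. Optimal on-line algorithms for single-machine scheduling. *IPCO*, 1996.

[KS07] S. G. Kolliopoulos and G. Steiner. Partially ordered knapsack and applications to scheduling. *Discrete Appl. Math.* 155, 2007.

[KW82] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Math.* 41, 1982.

[Law78] E. L. Lawler. Sequencing jobs to minimize total weighted completion time subject to precedence constraints. *Ann. Discrete Math.* 2, 1978.

[Li20] S. Li. Scheduling to minimize total weighted completion time via time-indexed linear programming relaxations. *SIAM J. Comput.* 49, 2020.

[Li21] S. Li. Towards PTAS for precedence constrained scheduling via combinatorial algorithms. *SODA*, 2021.

[LR16] E. Levey and T. Rothvoss. A $(1+\varepsilon)$-approximation for makespan scheduling with precedence constraints using LP hierarchies. *STOC*, 2016.

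[MQW03] F. Margot, M. Queyranne, and Y. Wang. Decompositions, network flows, and a precedence constrained single-machine scheduling problem. *Oper. Res.* 51, 2003.

[MS65] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17, 1965.

[OAI26] OpenAI. A polynomial-time algorithm for three-machine unit-job scheduling. Preprint, github.com/openai/math, 2026.

[RST12] P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. *CCC*, 2012.

[Sch96] A. S. Schulz. Scheduling to minimize total weighted completion time: Performance guarantees of LP-based heuristics and lower bounds. *IPCO*, 1996.

[Sid75] J. B. Sidney. Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Oper. Res.* 23, 1975.

[Sit14] R. Sitters. Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. *SODA*, 2014.

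[Sku16] M. Skutella. A 2.542-approximation for precedence constrained single machine scheduling with release dates and total weighted completion time objective. *Oper. Res. Lett.* 44, 2016.

[SS97] A. S. Schulz and M. Skutella. Random-based scheduling: New approximations and LP lower bounds. Preprint 549/1997, TU Berlin; also *RANDOM*, 1997.

[SSS23] A. Scott, P. Seymour, and S. Spirkl. Pure pairs. IV. Trees in bipartite graphs. *J. Combin. Theory B* 161, 2023.

[SY18] R. Sitters and L. Yang. A $(2+\varepsilon)$-approximation for precedence constrained single machine scheduling with release dates and total weighted completion time objective. *Oper. Res. Lett.* 46, 2018.

[Woe03] G. J. Woeginger. On the approximability of average completion time scheduling under precedence constraints. *Discrete Appl. Math.* 131, 2003.
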